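\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,titlesec}
\bibpunct{(}{)}{;}{a}{}{,}
\titlelabel{\thetitle.\quad}
\titleformat*{\section}{\bfseries\Large\centering}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{\bf Subtracting Experiments: A Short Proof of Identification for the
Joint Distribution of Potential Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One randomized trial reveals the distribution of each potential outcome but
generally not their dependence. Wu and Mao showed that several trials identify
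the joint distribution if they share their state transition probabilities and
their control distributions have full rank. We prove this theorem at full
strength by evaluating one weighted sum. Combine the trials with signed weights
so that the control arms cancel in every state but one; the combined treated arm
is then the transition law out of that state. This is simpler than the original
proof, although it is the dual of the classical matrix argument for ecological
regression and is no shorter than that argument. The same weights identify
principal causal effects and give a short proof of asymptotic normality for the
least-squares estimator, with a corrected covariance matrix.
\end{abstract}

\noindent{\bf Keywords}: Causal Inference, Ecological Regression,
Identification, Signed Weights

\section{Introduction}

The fraction of patients whom a treatment harms depends on how the treated and
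untreated outcomes are paired within individuals. So do the probabilities of
causation \citep{TP}. Since no individual reveals both outcomes \citep{Holland},
such quantities are usually bounded, or else identified by ruling out some
pairings, as monotonicity does \citep{TP,KI}.

\citet{WM} obtained identification from variation between trials. Their main
theorem assumes that the law of the treated outcome given the untreated outcome
is common to all trials, and that the matrix of control distributions has full
column rank. It concludes that the joint distribution is identified in every
trial. The result is their Theorem~1 for binary outcomes and their Theorem~2 for
categorical outcomes. \citet{SM} carried the result and its proof over to
subgroups of one study.

This article makes three contributions. First, we prove the main theorem by
writing each transition probability as a weighted sum of treated-arm
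probabilities. The proof covers any number of outcome categories and involves no
count of equations or free parameters. Second, we use the sample version of the
weights to prove asymptotic normality of the least-squares estimator. This
replaces a long expansion and corrects the covariance matrix stated in
\citet[Theorem~3]{WM}. Third, we show that the same weighted sum gives their
identification results for principal causal effects.

The gain for the main theorem is modest. The known argument can be compressed
to one matrix equation and one cancellation, and our proof matches that form in
length without strictly improving on it. Section~\ref{sec:compare} makes the
comparison precise.

The ingredients have a long history. Recovering a common transition matrix from
varying margins is the ecological regression of \citet{Goodman}; see
\citet{Madansky} for Markov chains and \citet{CM} for exclusion and rank
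conditions. \citet{KM} interpret its coefficients as predictions for a population
made up of a single category, which is also the picture behind our proof. Weights
that remove all components but one are standard for mixtures with varying
concentrations \citep[Section~2]{MS}, and related weights identify functionals in
instrumental variable models \citep{Bennett}. We claim only the application of
this device to the results of Wu and Mao.

Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:id} treats the main
theorem. Sections~\ref{sec:est} and~\ref{sec:ps} cover estimation and principal
causal effects, and Section~\ref{sec:end} concludes. Complete proofs appear in
the Supplementary Material. None uses a result of \citet{WM}.

\section{Setup}\label{sec:setup}

An individual belongs to a trial $G\in\{1,\dots,m\}$, each trial having positive
probability, and receives a treatment $A\in\{0,1\}$. The potential outcomes $Y^0$
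and $Y^1$ lie in a set $\cY$ of $k<\infty$ states, and we observe $Y=Y^A$. The
control and treated arms of trial $g$ have outcome distributions
\[
 p_g(a)=\P(Y=a\mid A=0,G=g),\qquad q_g(b)=\P(Y=b\mid A=1,G=g).
\]
We regard $p_g$ as a vector in $\R^k$ and write $P$ for the $m\times k$ matrix
with rows $p_1,\dots,p_m$. The transition probabilities are
$\pi_{b|a}=\P(Y^1=b\mid Y^0=a)$. As in \citet{WM}, a probability conditional on a
null event is set to zero.

A quantity is \emph{identifiable} if it takes the same value under any two laws
that satisfy the stated hypotheses and give the same distribution of $(A,Y)$ in
every trial.

\section{Nonparametric Identification}\label{sec:id}

\subsection{Basic Assumptions}

The hypotheses are those of \citet{WM}, whose numbering we keep.

\begin{assumption}[Randomization]\label{a1}
In each trial $g$, both arms have positive probability and
$A\indep(Y^0,Y^1)\mid G=g$.
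\end{assumption}

\begin{assumption}[Common transition probabilities]\label{a2}
$Y^1\indep G\mid Y^0$.
\end{assumption}

Assumption~\ref{a1} makes $p_g$ and $q_g$ the laws of $Y^0$ and $Y^1$ in trial
$g$. Assumption~\ref{a2} then reads
\begin{equation}\label{eq:joint}
 \P(Y^0=a,Y^1=b\mid G=g)=p_g(a)\,\pi_{b|a}.
\end{equation}

\subsection{Identifiability of the Joint Distribution}

If everyone in some trial had $Y^0=a$, its treated arm would display
$\pi_{\cdot|a}$ directly. We can imitate such a trial by adding and subtracting
the trials we have. For any real weights $w_1,\dots,w_m$, summing
\eqref{eq:joint} over untreated states and trials gives
\begin{equation}\label{eq:key}
 \sum_g w_g\,q_g(b)=\sum_{j\in\cY}\Bigl\{\sum_g w_g\,p_g(j)\Bigr\}\pi_{b|j}.
\end{equation}
Say that the weights \emph{isolate} $a$ if the expression in braces equals
$\I(j=a)$ for all $j$. This property involves only the control arms. When it
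holds, the right side of \eqref{eq:key} is $\pi_{b|a}$, and the left side is
observable.

\begin{condition}\label{c1}
$\cY=\{0,1\}$ and $P$ has rank $2$.
\end{condition}

\begin{theorem}[Binary outcome; \citealp{WM}]\label{t1}
If Assumptions~\ref{a1}--\ref{a2} and Condition~\ref{c1} hold, then
$\P(Y^1\mid Y^0,G=g)$ and $\P(Y^0,Y^1\mid G=g)$ are identifiable in every
trial $g$.
\end{theorem}

Here two trials $g,h$ with $p_g(1)\ne p_h(1)$ are enough. The weights
$w_g=\{a-p_h(1)\}/\{p_g(1)-p_h(1)\}$ and $w_h=1-w_g$, with all others zero,
isolate $a$.

\begin{example}[Treatment harm rate]
Suppose survival under control is $0.4$ in trial 1 and $0.7$ in trial 2, and
survival under treatment is $0.54$ and $0.72$. Twice trial 2 minus trial 1 has
control survival $1$ and treated survival $0.9$. Hence $\pi_{1|1}=0.9$, and the
fraction harmed in trial 2 is $0.7\times0.1=0.07$.
\end{example}

\subsection{Extension to Categorical Outcomes}

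Identity \eqref{eq:key} holds for every $k$, so the general case needs no further
argument.

\begin{condition}\label{c2}
$P$ has rank $k$; that is, $p_1,\dots,p_m$ span $\R^k$.
\end{condition}

\begin{theorem}[Categorical outcome; \citealp{WM}]\label{t2}
If Assumptions~\ref{a1}--\ref{a2} and Condition~\ref{c2} hold, then
$\P(Y^1\mid Y^0,G=g)$ and $\P(Y^0,Y^1\mid G=g)$ are identifiable in every trial
$g$. Explicitly, each state $a$ has isolating weights, and any such weights $w$
give
\[
 \P(Y^0=a,Y^1=b\mid G=g)=p_g(a)\sum_{h=1}^m w_h\,q_h(b).
\]
\end{theorem}

When the rank is less than $k$, identity \eqref{eq:key} still recovers the
transitions out of each state that can be isolated. For strictly positive
transition probabilities, no other state's transition law can be recovered. This
is the estimability criterion of linear models \citep[Chapter~4]{Rao} in the
present setting.

\begin{proposition}\label{p1}
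Let $k\ge2$, and consider a law satisfying Assumptions~\ref{a1}--\ref{a2} with
$\pi_{b|j}>0$ for all $j,b$. Under these two assumptions, its observed
distribution determines $\pi_{\cdot|a}$ if and only if some weights isolate $a$.
\end{proposition}

\subsection{Comparison with Earlier Proofs}\label{sec:compare}

\citet{WM} prove the binary case by solving $m$ equations in two unknowns, as do
\citet{SM}. For the categorical case, Wu and Mao remove redundant equations and
parameters and compare the remaining $m(k-1)$ equations with $k(k-1)$ unknowns.
A count alone does not imply uniqueness, so the reader must add a routine step
based on the independence of the columns of $P$. Our proof omits the reduction,
the count and the uniqueness step. It uses the rank once, to choose the weights,
and then evaluates a sum.

The strongest competitor is the matrix form of Goodman's argument. With
$Q=(q_g(b))_{g,b}$ and $\Pi=(\pi_{b|a})_{a,b}$, one writes $Q=P\Pi$ and cancels
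$P$. Isolating weights are the rows of a left inverse of $P$, so the two proofs
are dual and of essentially equal length. What the weights add is a formula for
one transition probability at a time, which remains valid when $P$ cannot be
cancelled. Proposition~\ref{p1} and Theorem~\ref{t4} both use this.

\section{Estimation and Inference}\label{sec:est}

Let the outcome be binary, and put $\theta=(\pi_{1|0},\pi_{1|1})^\top$ and
$q=(q_1(1),\dots,q_m(1))^\top$. Under Condition~\ref{c1}, the matrix
$W=(P^\top P)^{-1}P^\top$ satisfies $WP=I$, so its rows isolate $0$ and $1$.
Replacing probabilities by within-arm frequencies gives
$\hat\theta=\hat W\hat q$, the least-squares estimator of \citet{WM}. We define
it arbitrarily if an arm is empty or $\hat P$ has rank less than $2$.

The trials are sampled independently, with $n_g$ i.i.d.\ observations from trial
$g$. We let $n=\sum_g n_g\to\infty$ with $n_g/n\to\lambda_g>0$, and write
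$\rho_{gt}=\lambda_g\P(A=t\mid G=g)$.

\begin{theorem}\label{t3}
If Assumptions~\ref{a1}--\ref{a2} and Condition~\ref{c1} hold, then $\hat\theta$
is consistent and
$\sqrt n(\hat\theta-\theta)\xrightarrow{d}N(0,W\Omega W^\top)$, where $\Omega$ is
diagonal with
\[
 \Omega_{gg}=\frac{q_g(0)q_g(1)}{\rho_{g1}}
 +(\pi_{1|1}-\pi_{1|0})^2\,\frac{p_g(0)p_g(1)}{\rho_{g0}}.
\]
\end{theorem}

The proof uses the standard least-squares identity
$\hat\theta-\theta=\hat W(\hat q-\hat P\theta)$, which makes any expansion of
$\hat W$ unnecessary. Wu and Mao use this identity for their overidentification
test, and the same residual appears in the confounding-adjusted limit theorem of
\citet[Theorem~1]{SM}.

The covariance above differs from the one in the arXiv text of
\citet[Theorem~3]{WM}. Their derivation replaces the sample Gram matrix and the
arm proportions by their limits, which discards terms of order $n^{-1/2}$.
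Supplementary Material~\ref{s:counter} gives a counterexample to the resulting
formula. Their reported standard errors come from the bootstrap and do not rely
on that formula.

\section{Extension to Principal Causal Effects}\label{sec:ps}

Let $Y$ be binary, and suppose we also observe a binary intermediate variable
$S=S^A$. We take the pair $Z^t=(S^t,Y^t)$ as the potential outcome, with states
$00,01,10,11$, and define $p_g$, $q_g$, $P$ and $\pi$ accordingly. The principal
causal effects are $\E(Y^1-Y^0\mid S^0=s,S^1=s',G=g)$ for strata of positive
probability. They are functions of $\P(Z^0,Z^1\mid G=g)$.

\begin{assumption}\label{a3}
In each trial $g$, both arms have positive probability and
$A\indep(Z^0,Z^1)\mid G=g$.
\end{assumption}

\begin{assumption}\label{a4}
$Z^1\indep G\mid Z^0$.
\end{assumption}

\begin{condition}\label{c3}
$P$ has rank $4$.
\end{condition}

Under these hypotheses, Theorem~\ref{t2} applied to $Z$ identifies the principal
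causal effects, which is Corollary~1 of \citet{WM}. Monotonicity allows a weaker
condition, because the weights in \eqref{eq:key} need not cancel a state $j$ for
which $\pi_{b|j}$ is known to vanish.

\begin{condition}\label{c4}
Columns $00$ and $01$ of $P$ are linearly independent, and so are columns $00$
and $10$.
\end{condition}

\begin{theorem}[\citealp{WM}]\label{t4}
Suppose that Assumptions~\ref{a3}--\ref{a4} and Condition~\ref{c4} hold, and that
$S^1\ge S^0$ and $Y^1\ge Y^0$. Then $\P(Z^0,Z^1\mid G=g)$ and the principal
causal effects are identifiable in every trial $g$.
\end{theorem}

\section{Conclusion}\label{sec:end}

The rank condition of Wu and Mao says that the trials can be combined, with
signs, into a population with any single prescribed untreated state. Their
transportability assumption says that the treated arm of this combination is the
transition law from that state. This proves the identification theorem. The
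monotone case follows by cancelling fewer states, and the limit theorem follows
by carrying out the same cancellation in the sample.

\newpage
\begin{center}\bf\Large Supplementary Material\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Technical Proofs}

\subsection{Proof of Theorems \ref{t1} and \ref{t2}}

\begin{proof}
Fix a state $a$. The observable vectors $p_1,\dots,p_m$ span $\R^k$, so we can
choose weights, depending on these vectors alone, with
$\sum_h w_hp_h(j)=\I(j=a)$ for all $j$. By Assumptions~\ref{a1} and~\ref{a2},
\[
 \sum_h w_h\,q_h(b)
 =\sum_h w_h\sum_j\P(Y^0=j,Y^1=b\mid G=h)
 =\sum_j\sum_h w_h\,p_h(j)\,\pi_{b|j}
 =\pi_{b|a}.
\]
Thus $\pi_{b|a}$ is a function of the observed distribution. So is the joint
probability $p_g(a)\pi_{b|a}$, and hence so is the conditional law of $Y^1$ given
$Y^0$ in trial $g$. Theorem~\ref{t1} is the case $k=2$.
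\end{proof}

\subsection{Proof of Proposition \ref{p1}}

\begin{proof}
Sufficiency is \eqref{eq:key}. Conversely, suppose that the unit vector $e_a$ lies
outside the span of $p_1,\dots,p_m$, and let $v$ be its component orthogonal to
that span. Then $v(a)=\|v\|^2>0$ and $\sum_jp_g(j)v(j)=0$ for every $g$.

Fix two states $b\ne b'$. For each $j$, add $\varepsilon v(j)$ to $\pi_{b|j}$ and
subtract it from $\pi_{b'|j}$. For small $\varepsilon>0$, the result $\pi'$ is a
strictly positive transition matrix. Keep the law of $(G,A)$, and in trial $g$
draw $(Y^0,Y^1)$ independently of $A$, giving the pair $(j,c)$ probability
$p_g(j)\pi'_{c|j}$. The new law satisfies Assumptions~\ref{a1}--\ref{a2}. It has
the same $p_g$ by construction and the same $q_g$ by orthogonality. We have
$\P(Y^0=a)>0$ because $\pi_{b|a}>0$, so under the new law the transition
probability from $a$ to $b$ is $\pi'_{b|a}\ne\pi_{b|a}$.
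\end{proof}

\subsection{Proof of Theorem \ref{t3}}

\begin{proof}
By the law of large numbers and Condition~\ref{c1}, $\hat W$ is defined with
probability tending to one and converges to $W$ in probability. Whenever it is
defined, $\hat W\hat P=I$, and so
\[
 \hat\theta-\theta=\hat W(\hat q-\hat P\theta).
\]
Summing \eqref{eq:joint} over $a$ gives $q=P\theta$. The $g$th entry of
$\hat q-\hat P\theta$ is therefore
\[
 \{\hat q_g(1)-q_g(1)\}-(\pi_{1|1}-\pi_{1|0})\{\hat p_g(1)-p_g(1)\}.
\]

Write $\mu_{g0}=p_g(1)$ and $\mu_{g1}=q_g(1)$, and let $N_{gt}$ be the size of arm
$t$ of trial $g$. Then
\[
 \sqrt n(\hat\mu_{gt}-\mu_{gt})
 =\frac{n}{N_{gt}}\cdot\frac1{\sqrt n}\sum_{i:G_i=g}\I(A_i=t)(Y_i-\mu_{gt}),
\]
and $N_{gt}/n\to\rho_{gt}$ in probability. The summands are bounded and centered.
An individual's summands for $t=0$ and $t=1$ have product zero, and different
individuals are independent. By the multivariate central limit theorem, these
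$2m$ quantities converge jointly to independent centered normal variables with
variances $\mu_{gt}(1-\mu_{gt})/\rho_{gt}$. Hence
$\sqrt n(\hat q-\hat P\theta)\xrightarrow{d}N(0,\Omega)$. Slutsky's theorem gives
the stated limit, which implies consistency.
\end{proof}

\subsection{Proof of Theorem \ref{t4}}

\begin{proof}
By monotonicity, $\pi_{b|j}=0$ unless $j\in R_b$, where
\[
 R_{00}=\{00\},\qquad R_{01}=\{00,01\},\qquad R_{10}=\{00,10\}.
\]
Fix $b\ne11$ and $a\in R_b$. By Condition~\ref{c4}, the columns of $P$ indexed by
$R_b$ are independent, so the rows of this submatrix span $\R^{R_b}$. Choose
weights with $\sum_gw_gp_g(j)=\I(j=a)$ for $j\in R_b$. The terms with
$j\notin R_b$ vanish in \eqref{eq:key}, which leaves
$\pi_{b|a}=\sum_gw_gq_g(b)$.

By \eqref{eq:joint}, every cell $\P(Z^0=a,Z^1=b\mid G=g)$ with $b\ne11$ is now
identified. For each state $a$, the remaining cell is $p_g(a)$ minus the other
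three. The principal causal effects are functions of these cells.
\end{proof}

\section{A Counterexample to the Earlier Covariance Formula}\label{s:counter}

Take $m=2$, $p_1(1)=1/3$, $p_2(1)=2/3$ and $Y^1\equiv1$, with equal trial sizes and
treatment assigned by a fair coin. Assumptions~\ref{a1}--\ref{a2} and
Condition~\ref{c1} hold, and $\theta=(1,1)^\top$. Whenever $\hat W$ is defined, we
have $\hat q=(1,1)^\top=\hat P\theta$ and thus $\hat\theta=\theta$. The limiting
covariance is therefore zero, in agreement with Theorem~\ref{t3}.

The covariance stated in \citet[Theorem~3]{WM} is $C^{-1}VC^{-1}$, with
$C=P^\top P/m$ and $V=m^{-2}\sum_g\operatorname{Var}(U_g)$. Up to an additive
constant, the first coordinate of the vector $U_g$ is
\[
 q_g(1)\,\frac{\I(Y=0,G=g,A=0)}{\P(G=g,A=0)}
 +p_g(0)\,\frac{\I(Y=1,G=g,A=1)}{\P(G=g,A=1)}.
\]
In the example, this takes two different values with positive probability within
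the control arm of trial $g$. Hence $V\ne0$, and so $C^{-1}VC^{-1}\ne0$.

\end{document}
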